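# Optimal Incremental EM, and a Faster Rate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Expectation Maximization (EM) algorithm for $n$ observations from a curved exponential family. The best known guarantee for reaching an $\epsilon$-approximate stationary point is that of `SPIDER-EM`. It uses $n+\sqrt n\,L\,\mathcal O(\epsilon^{-1})$ per-sample conditional expectations, where $L$ is the quadratic mean of the per-sample Lipschitz constants $L_i$. We improve this bound in two ways, under a subset of the same assumptions. First, we replace $\sqrt n\,L$ by $\sum_i\min\{1,\sqrt{L_i/n}\}\le\sqrt{nL}$. We prove that this is the optimal dimension-free complexity over all randomized algorithms, for every choice of constants $L_i\ge2$. Second, in any fixed dimension $q$, a deterministic algorithm needs only $n\,\mathcal O(\epsilon^{-1/2}\log^q(1/\epsilon))$ conditional expectations. Up to the logarithmic factor, no deterministic algorithm does better. Both methods use $\mathcal O(\epsilon^{-1})$ M-steps.

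## 1 Introduction

EM [7] fits a model with observations $y_1,\dots,y_n$ and latent variables in a space $\mathsf Z$. We consider complete-data likelihoods of the form
$$p(y,z;\theta)=\rho(y,z)\exp\{\langle s(y,z),\phi(\theta)\rangle-\psi(\theta)\},\qquad s(y,z)\in\mathbb R^q .$$
Given a regularizer $\mathsf R$, the function to be minimized on $\Theta\subseteq\mathbb R^d$ is
$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int p(y_i,z;\theta)\,\mu(\mathrm dz).$$
The E-step computes $\bar s(\theta)=n^{-1}\sum_i\bar s_i(\theta)$, where $\bar s_i(\theta)$ is the posterior mean of $s(y_i,\cdot)$. The M-step turns this statistic into a parameter without visiting the data. Algorithms are compared through the number $K_{\rm CE}$ of evaluations of the $\bar s_i$ and the number $K_{\rm Opt}$ of M-steps.

For large $n$, the E-step is replaced by an estimate built from mini-batches [2, 20]. Variance reduction gives $K_{\rm CE}=n+n^{2/3}\mathcal O(\epsilon^{-1})$ [5, 18]. Fort, Moulines and Wai [14] adapted the `SARAH`/`SPIDER` estimator [22, 12] and obtained $K_{\rm CE}=n+\sqrt nL\,\mathcal O(\epsilon^{-1})$. Later work covers random epoch lengths [15], constraints and inexact E-steps [13], and difference-of-convex programs [21], all at the order $n+\sqrt n\,\epsilon^{-1}$. For general sums of $L$-smooth functions, Peng, Tang and Jia [23] showed that $n+\sqrt nL\,\epsilon^{-1}$ cannot be improved. Further dimension-free progress therefore has to use the structure of EM.

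Two kinds of structure are known to help in finite-sum optimization. The first is one-sided curvature. Co-coercivity has long been used to control the variance for convex summands [17, 22], and asymmetric curvature bounds are studied in [1, 6]. Unequal smoothness constants are handled by non-uniform sampling in [25]. The second is higher-order smoothness. If the $p$-th derivatives are Lipschitz and can be queried, the optimal complexity is $n+n^{1-1/(2p)}\epsilon^{-(p+1)/(2p)}$ [27, 26]. Such derivatives can be reused over several steps or replaced by finite differences [4, 9, 10], and polynomial summaries of a data set appear in [16]. The higher-order rates assume more regularity than [14] does.

Our contributions are the following.

- We give a multi-rate algorithm, `MR-SPIDER-EM`, whose cost involves $\sum_i\min\{1,\sqrt{L_i/n}\}$ in place of $\sqrt nL$. Its $K_{\rm CE}$ does not depend on the conditioning of the M-step, and the Lyapunov function need not have a Lipschitz gradient (Theorem 2).
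- We observe that the Lipschitz assumption of [14] already makes the E-step analytic, with a uniform radius. The resulting algorithm, `Poly-EM`, lowers the exponent of $1/\epsilon$ from $1$ to $1/2$ in fixed dimension, up to logarithms (Theorem 3).
- We prove a matching lower bound for the first result. For the second, we prove a lower bound for deterministic algorithms that matches in $n$ and $\epsilon$ up to logarithms (Theorems 4 and 5).

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural.

## 2 EM in the Expectation Space and in Natural Coordinates

We work under the following assumptions.

**H1.** The measure $\mu$ is $\sigma$-finite, the functions defining the model are measurable, and $\mathcal L_i(\theta)$ is finite for all $i$ and $\theta\in\Theta$.

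**H2.** $\bar s_i(\theta)$ is well defined for all $i$ and $\theta\in\Theta$.

**H3.** For each $s\in\mathbb R^q$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$ on $\Theta$.

**H4.** The map $\Phi=\phi\circ\mathsf T$ is $C^1$. Its Jacobian $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

**H5.** $\bar s_i\circ\mathsf T$ is Lipschitz on $\mathbb R^q$ with constant $L_i>0$.

All five follow from the hypotheses of [14, Theorem 2]. Define the mean field and the Lyapunov function by
$$h(s)=\bar s\circ\mathsf T(s)-s,\qquad W=F\circ\mathsf T .$$
The theorem in [14] also requires $\nabla W$ to be $L_{\nabla W}$-Lipschitz, which we do not assume. As in [14], an output $\hat S$ is *$\epsilon$-stationary* if $\mathbb E\|h(\hat S)\|^2\le\epsilon$, and an M-step is one evaluation of $\mathsf T$.

Fix a starting point $\hat S_0$ and a number $\Delta\ge W(\hat S_0)-\inf W$. Set
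$$v=v_{\min},\qquad \kappa=\frac{v_{\max}}{v_{\min}},\qquad \mathcal K=\frac{\Delta}{v\epsilon},\qquad \bar L=\frac1n\sum_iL_i,\qquad L^2=\frac1n\sum_iL_i^2 .$$
In this notation, the guarantee of [14] is
$$K_{\rm Opt}=\mathcal O\big((\kappa L+L_{\nabla W}/v)\,\mathcal K\big),\qquad K_{\rm CE}=\mathcal O\big(n+\sqrt n\,(\kappa L+L_{\nabla W}/v)\,\mathcal K\big).\tag{1}$$

Our analysis takes place in the natural coordinate $\eta=\Phi(s)$, as in the mirror-descent view of EM [19]. Introduce the log-Laplace transforms
$$A_i(\eta)=\log\int\rho(y_i,z)e^{\langle s(y_i,z),\eta\rangle}\mu(\mathrm dz),\qquad A=\frac1n\sum_iA_i .$$

**Proposition 1.** *Assume H1–H5.*

*(a) $\Phi$ is a bijection of $\mathbb R^q$. There is a $C^2$ function $G$ such that $\nabla G=\Phi^{-1}$, $v_{\max}^{-1}I\preceq\nabla^2G\preceq v^{-1}I$ and $W=(G-A)\circ\Phi$.*

*(b) Each $A_i$ is finite and smooth on $\mathbb R^q$, with $\nabla A_i\circ\phi=\bar s_i$ and $0\preceq\nabla^2A_i\preceq(L_i/v)I$.*

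Thus the data enter the objective only through concave terms. We use their concavity for Theorem 2, and their log-Laplace form for Theorem 3.

## 3 The `MR-SPIDER-EM` and `Poly-EM` Algorithms

Both algorithms use the same update. Given $s$ and an estimate $H$ of $h(s)$, set $s^0=s$, $\eta^\star=\Phi(s)+vH$, and
$$s^{l+1}=s^l+v_{\max}^{-1}\big(\eta^\star-\Phi(s^l)\big),\qquad \mathsf M(s,H)=s^{\lceil\kappa\rceil}.\tag{2}$$
This takes $\lceil\kappa\rceil$ M-steps and no conditional expectation. When $\kappa=1$, it is the usual update $s+H$.

### 3.1 A dimension-free bound

**Algorithm Description.** Give sample $i$ the period $k_i$, defined as the largest power of two not exceeding $1+\frac13\sqrt{n/L_i}$. Let $\mathcal C_\ell=\{i:k_i=\ell\}$.

> **Algorithm 1 (`MR-SPIDER-EM`).** For $k=0,\dots,k_{\max}-1$, with $\theta_k=\mathsf T(\hat S_k)$:
>
> 1. For each nonempty class $\mathcal C_\ell$:
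>    - If $\ell$ divides $k$, set $\mathsf S_{\ell,k}=\frac1n\sum_{i\in\mathcal C_\ell}\bar s_i(\theta_k)$.
>    - Otherwise, put each $i\in\mathcal C_\ell$ in a batch $\mathcal B$ independently with probability $1/\ell$, and set $\mathsf S_{\ell,k}=\mathsf S_{\ell,k-1}+\frac\ell n\sum_{i\in\mathcal B}\big(\bar s_i(\theta_k)-\bar s_i(\theta_{k-1})\big)$.
> 2. Set $H_k=\sum_\ell\mathsf S_{\ell,k}-\hat S_k$ and $\hat S_{k+1}=\mathsf M(\hat S_k,H_k)$.

**Tuning and Memory Footprint.** Each class runs its own `SPIDER` estimator, so bounds on the individual $L_i$ are needed. One vector is stored per class. If all $L_i\ge1$, there are $\mathcal O(1+\log n)$ classes.

**Convergence Analysis.** Define the effective batch size
$$\mathsf b=\sum_{i=1}^n\min\Big\{1,\sqrt{L_i/n}\Big\}\le\min\big\{n,\sqrt{n\bar L}\big\}.$$

**Theorem 2.** *Assume H1–H5. Let $\tau$ be uniform on $\{0,\dots,k_{\max}-1\}$ and independent of the run.*

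*(a) Algorithm 1 satisfies*
$$\mathbb E\|h(\hat S_\tau)\|^2\le\frac{4\Delta}{v\,k_{\max}},\qquad \mathbb EK_{\rm CE}\le n+18\,\mathsf b\,k_{\max},\qquad K_{\rm Opt}\le1+\lceil\kappa\rceil k_{\max}.$$

*(b) Use instead the plain update $\hat S_{k+1}=\hat S_k+H_k$, and compute the periods from $\kappa L_i$ in place of $L_i$. Then*
$$\mathbb E\|h(\hat S_\tau)\|^2\le\frac{8\Delta}{v\,k_{\max}},\qquad \mathbb EK_{\rm CE}\le n+18\sqrt\kappa\,\mathsf b\,k_{\max},\qquad K_{\rm Opt}\le1+k_{\max}.$$

**Proof Sketch.** An EM step decreases $F$ by the decrease of the surrogate plus a Kullback–Leibler divergence between successive posteriors [7]. We keep this second term. The same divergence bounds the variance of the `SPIDER` increments, with a factor $L_i$ rather than $L_i^2$. The periods are chosen so that each sample's divergence pays for its own variance.

**Complexity Bounds.** With $k_{\max}=\lceil4\mathcal K\rceil$, part (a) gives an $\epsilon$-stationary point at the cost
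$$\mathbb EK_{\rm CE}\le19n+72\,\mathsf b\,\mathcal K,\qquad K_{\rm Opt}=\mathcal O\big(\kappa(1+\mathcal K)\big).$$
Suppose $L\ge1$, since otherwise the EM map is a contraction. Up to a universal constant, the $\epsilon$-dependent term of $K_{\rm CE}$ is smaller than in (1) by a factor of at least $\kappa\sqrt L$. That of $K_{\rm Opt}$ is smaller by a factor of at least $L$.

### 3.2 A faster rate in fixed dimension

**Algorithm Description.** Fix a degree $m\ge1$ and let $N=\binom{q+m}{m}$. Let $\xi_1,\dots,\xi_N$ be Fekete points of the closed unit ball, that is, points maximizing the absolute Vandermonde determinant for polynomials of degree at most $m$. They depend only on $(q,m)$. Their Lagrange polynomials $\mathsf P_1,\dots,\mathsf P_N$ are ratios of such determinants, so $|\mathsf P_j|\le1$ on the ball.

For $\ell\in2^{\mathbb Z}$, define $\mathcal D_\ell=\{i:\ell/2<L_i\le\ell\}$ and
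$$\omega_\ell=\sqrt{\frac{\ell}{v\epsilon}},\qquad \sigma_\ell=\min\Big\{\frac12,(64N\omega_\ell)^{-1/(m+1)}\Big\},\qquad r_\ell=\frac{\sigma_\ell}{2}\sqrt{\frac v\ell}.$$

> **Algorithm 2 (`Poly-EM`).** For $k=0,1,\dots$, with $\eta_k=\Phi(\hat S_k)$:
>
> 1. For each nonempty class $\mathcal D_\ell$, if $k=0$ or $\|\eta_k-c_\ell\|>r_\ell$, set $c_\ell=\eta_k$ and rebuild
> $$\mathsf I_\ell(\eta)=\sum_{j=1}^N\mathsf P_j\Big(\frac{\eta-c_\ell}{r_\ell}\Big)\,\frac1n\sum_{i\in\mathcal D_\ell}\nabla A_i(c_\ell+r_\ell\xi_j).$$
> 2. Set $H_k=\sum_\ell\mathsf I_\ell(\eta_k)-\hat S_k$.
> 3. If $\|H_k\|\le\frac78\sqrt\epsilon$, return $\hat S_k$. Otherwise set $\hat S_{k+1}=\mathsf M(\hat S_k,H_k)$.

The posterior depends on $\theta$ only through $\phi(\theta)$, so each value $\nabla A_i(\eta)$ is one ordinary conditional expectation. No derivative of $\bar s_i$ is used. The algorithm stores $N$ coefficient vectors per class.

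**Convergence Analysis.** Let $\omega=\sqrt{2\bar L/(v\epsilon)}$.

**Theorem 3.** *Assume H1–H5. Algorithm 2 returns a point $\hat S$ with $\|h(\hat S)\|^2\le\epsilon$. It satisfies $K_{\rm Opt}\le1+10\lceil\kappa\rceil\mathcal K$ and*
$$K_{\rm CE}\le nN\Big(1+26\,\Delta\,\omega\,\big[2+(64N\omega)^{1/(m+1)}\big]\Big).$$
*In particular, for $m=\lceil\log(2+\omega)\rceil$ and a constant $C_q$ depending only on $q$,*
$$K_{\rm CE}\le C_q\,n\Big(1+\Delta\sqrt{\frac{\bar L}{v\epsilon}}\Big)\log^q(2+\omega).$$

**Proof Sketch.** The bound on $\nabla^2A_i$ makes the statistic sub-Gaussian under every posterior. Its Laplace transform then has no zero in a complex disc of fixed radius, so polynomial approximation of the E-step converges geometrically. Although the algorithm may take $\mathcal O(\epsilon^{-1})$ steps, their total length is $\mathcal O(\epsilon^{-1/2})$. This length bounds the number of rebuilds.

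**Complexity Bounds.** For fixed $m$, the bound is polynomial in the dimension: it is $n\,\mathcal O(q^{m+1}\epsilon^{-1/2-1/(2m+2)})$. Already $m=1$ gives the exponent $3/4$. For equal constants $L_i\le n$, we have $n\Delta\omega/(\mathsf b\mathcal K)=\sqrt{2nv\epsilon}$. So in fixed dimension, and up to logarithms, Theorem 3 improves on Theorem 2 when $v\epsilon<1/n$.

Two complements are proved in Section 8.2.

- **(R1)** An implementation may need an explicit $\theta$ at each node. Then $\lceil\kappa\log(1+8N\omega_\ell)\rceil$ extra M-steps per node suffice, shared by the whole class. For fixed or logarithmic $m$, these add $o(\epsilon^{-1})$ to $K_{\rm Opt}$ as $\epsilon\to0$.
- **(R2)** Suppose all $L_i=L$ and $\{W\le W(\hat S_0)\}$ has diameter $D<\infty$. If old interpolants are kept and reused, then $K_{\rm CE}\le Cn\log^q(2+\omega)$, where $C$ depends only on $q$ and $Dv_{\max}\sqrt{L/v}$.

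### 3.3 Optimality

In the lower bounds, an algorithm knows $\Theta$, $\phi$, $\psi+\mathsf R$, $\hat S_0$ and all the constants. M-steps are free. Everything else must be learned from adaptive queries $(i,\theta)\mapsto\bar s_i(\theta)$.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $n\ge1$, $L_1,\dots,L_n\ge2$, $\kappa\ge2$ and $\mathcal K\ge2$. Suppose a randomized algorithm returns an $\epsilon$-stationary point for every model, in every dimension, that satisfies H1–H5 with these constants and has initial gap at most $\Delta$. Then its worst-case expected cost satisfies*
$$\mathbb EK_{\rm CE}\ge c\,(n+\mathsf b\,\mathcal K).$$

Hence the dimension-free minimax complexity under H1–H5 is of order $n+\mathsf b\mathcal K$, and the dependence on $q$ in Theorem 3 cannot be removed.

**Theorem 5.** *Let $q=1$, $\kappa=1$, $\Delta=1$ and all $L_i=2$. Every deterministic algorithm that returns an $\epsilon$-stationary point for all such models has worst-case cost*
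$$K_{\rm CE}\ge\frac n2\Big(\frac1{202\sqrt{v\epsilon}}-1\Big).$$

## 4 Illustration

We compare the guarantees on the mixture $\frac12\mathcal N(\theta,I_q)+\frac12\mathcal N(-\theta,I_q)$; no experiments are reported. Here $s(y,z)=zy$ with $z=\pm1$, $\mathsf T(s)=s$, and $\bar s_i(\theta)=y_i\tanh\langle y_i,\theta\rangle$. Thus H1–H5 hold with $v=\kappa=1$ and $L_i=\|y_i\|^2$.

Suppose the $\|y_i\|^2$ are of order $q$. Then (1) gives $K_{\rm CE}=\mathcal O(n+q\sqrt n\,\Delta/\epsilon)$ and $K_{\rm Opt}=\mathcal O(q\Delta/\epsilon)$. Theorem 2 gives $\mathcal O(n+\sqrt{qn}\,\Delta/\epsilon)$ and $\mathcal O(\Delta/\epsilon)$. For $q=\sqrt n$, the coefficient of $\Delta/\epsilon$ in $K_{\rm CE}$ drops from $n$ to $n^{3/4}$. Since $W$ is coercive, (R2) also applies, with $L=\max_i\|y_i\|^2$.

## 5 Conclusions

We have determined the dimension-free number of conditional expectations that incremental EM needs under H1–H5, and shown that the exponent of $1/\epsilon$ can be halved in fixed dimension. We do not know the optimal dependence on $q$, nor whether randomization can improve on Theorem 3. We make no optimality claim for $K_{\rm Opt}$.

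---

# Supplementary Material

## 6 Complexity of incremental EM-based methods

The table omits universal constants and assumes $\mathcal K\ge1$. The entries for [14, 15] use batch size and (mean) epoch length $\sqrt n$, with the step size optimized under the conditions of those papers.

| Algorithm | $K_{\rm Opt}$ | $K_{\rm CE}$ |
|---|---|---|
| `SPIDER-EM` [14] | $(\kappa L+L_{\nabla W}/v)\mathcal K$ | $n+\sqrt n(\kappa L+L_{\nabla W}/v)\mathcal K$ |
| `Geom-SPIDER-EM` [15] | $(\sqrt\kappa L+L_{\nabla W}/v)\mathcal K$ | $n+\sqrt n(\sqrt\kappa L+L_{\nabla W}/v)\mathcal K$ |
| Theorem 2(a) | $\kappa\mathcal K$ | $n+\mathsf b\mathcal K$ |
| Theorem 2(b) | $\mathcal K$ | $n+\sqrt\kappa\,\mathsf b\mathcal K$ |
| Theorem 3 | $\kappa\mathcal K$ | $C_q\,n(1+\Delta\omega)\log^q(2+\omega)$ |

## 7 General results

**Proof of Proposition 1.** The function $U(s)=\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)-\mathsf R(\theta)\}$ is finite and convex, and $\Phi(s)\in\partial U(s)$. Since $\Phi$ is continuous, $U$ is differentiable with $\nabla U=\Phi$, and so $\nabla^2U=B$.

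By H4, $\Phi$ is then a $C^1$ diffeomorphism of $\mathbb R^q$. The conjugate $G=U^*$ has gradient $\Phi^{-1}$ and the stated Hessian bounds. Fenchel's equality gives $G(\Phi(s))=(\psi+\mathsf R)(\mathsf T(s))$. Since $\mathcal L_i=\psi-A_i\circ\phi$, part (a) follows.

As $\Phi$ is onto, H1 shows that $A_i$ is finite everywhere. A finite log-Laplace transform is smooth and convex, and its gradient is the mean of the tilted law. Finally, $\nabla A_i=(\bar s_i\circ\mathsf T)\circ\Phi^{-1}$ is $(L_i/v)$-Lipschitz. ∎

For $s,s'$ with $\eta=\Phi(s)$ and $\eta'=\Phi(s')$, define
$$D_i(s,s')=A_i(\eta')-A_i(\eta)-\langle\nabla A_i(\eta),\eta'-\eta\rangle,\qquad \bar D=\frac1n\sum_iD_i .$$
Thus $D_i$ is the Kullback–Leibler divergence between the two posteriors of sample $i$.

We use the standard co-coercivity inequality: if $f$ is convex on $\mathbb R^q$ with $\Lambda$-Lipschitz gradient, then
$$\|\nabla f(y)-\nabla f(x)\|^2\le2\Lambda\{f(y)-f(x)-\langle\nabla f(x),y-x\rangle\}.$$
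In particular,
$$\|\bar s_i\circ\mathsf T(s')-\bar s_i\circ\mathsf T(s)\|^2\le\frac{2L_i}{v}D_i(s,s').\tag{3}$$

**Lemma 6.** *Let $H=h(s)+e$.*

*(a) If $s'=\mathsf M(s,H)$, then $\|\Phi(s')-\Phi(s)\|\le\frac32v\|H\|$ and*
$$W(s)-W(s')\ge\tfrac v4\|h(s)\|^2-\tfrac94v\|e\|^2+\bar D(s,s').$$

*(b) If $s'=s+H$, then*
$$W(s)-W(s')\ge\tfrac v8\|h(s)\|^2-\tfrac54\kappa v\|e\|^2+\bar D(s,s').$$

*Proof.* Write $\mathsf d=\eta'-\eta$ and $h=h(s)=\nabla A(\eta)-\nabla G(\eta)$.

(a) Each step of (2) multiplies the residual $\eta^\star-\Phi(s^l)$ by $I-\bar B/v_{\max}$, where $\bar B$ is an average of $B$ over a segment. This matrix has norm at most $1-1/\kappa$. Hence $\|\mathsf d-vH\|\le\frac v2\|H\|$. This gives the first claim, and also $\|\mathsf d-vh\|\le\frac v2\|h\|+\frac{3v}2\|e\|$. Since $\nabla^2G\preceq v^{-1}I$,
$$W(s)-W(s')-\bar D\ \ge\ \langle h,\mathsf d\rangle-\frac{\|\mathsf d\|^2}{2v}=\frac v2\|h\|^2-\frac{\|\mathsf d-vh\|^2}{2v}\ \ge\ \frac v4\|h\|^2-\frac94v\|e\|^2 .$$

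(b) Now $\nabla G(\eta')=s'=\nabla A(\eta)+e$. Let $D_G=G(\eta)-G(\eta')+\langle s',\mathsf d\rangle$. Then
$$W(s)-W(s')=D_G-\langle e,\mathsf d\rangle+\bar D .$$
Strong convexity gives $D_G\ge\|\mathsf d\|^2/(2v_{\max})$, so $\frac12D_G-\langle e,\mathsf d\rangle\ge-v_{\max}\|e\|^2$. Co-coercivity gives $\frac12D_G\ge\frac v4\|H\|^2\ge\frac v8\|h\|^2-\frac v4\|e\|^2$. Add the two bounds. ∎

**Lemma 7.** *Suppose $\nabla^2A_i\preceq\Lambda I$ on $\mathbb R^q$. Let $P$ be the Taylor polynomial of degree $m$ of $\nabla A_i$ at a point $c$. If $0<\sigma\le\frac12$ and $\|\eta-c\|\le\sigma/(2\sqrt\Lambda)$, then*
$$\|\nabla A_i(\eta)-P(\eta)\|\le4\sqrt\Lambda\,\sigma^{m+1}.$$

*Proof.* Let $Y=s(y_i,Z)-\nabla A_i(c)$, where $Z$ follows the posterior with natural parameter $c$. Then $Y$ is centered with covariance at most $\Lambda I$. For real $w$,
$$\log\mathbb Ee^{\langle w,Y\rangle}=A_i(c+w)-A_i(c)-\langle\nabla A_i(c),w\rangle\le\Lambda\|w\|^2/2 .$$
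Fix real unit vectors $a,u$. Write $Y_a=\langle a,Y\rangle$, $Y_u=\langle u,Y\rangle$ and $r=1/(2\sqrt\Lambda)$. The functions $\mathbb Ee^{\zeta Y_u}$ and $\mathbb E[Y_ae^{\zeta Y_u}]$ are entire in $\zeta$.

Let $|\zeta|\le r$. For complex $x$ we have $|e^x-1-x|\le e^{|x|}+e^{-|x|}-2$, so
$$|\mathbb Ee^{\zeta Y_u}-1|\le\mathbb E[e^{rY_u}+e^{-rY_u}-2]\le2(e^{1/8}-1)<0.27 .$$
By Cauchy–Schwarz, $|\mathbb E[Y_ae^{\zeta Y_u}]|\le\sqrt\Lambda\,e^{1/4}$. Hence $g(\zeta)=\mathbb E[Y_ae^{\zeta Y_u}]/\mathbb Ee^{\zeta Y_u}$ is holomorphic near this disc and bounded on it by $2\sqrt\Lambda$.

For real $\zeta$, $g(\zeta)=\langle a,\nabla A_i(c+\zeta u)-\nabla A_i(c)\rangle$. By Cauchy's estimates, for $|\zeta|\le\sigma r$ the terms of degree greater than $m$ sum to at most $2\sqrt\Lambda\sum_{j>m}\sigma^j\le4\sqrt\Lambda\sigma^{m+1}$. Take the supremum over $a$ and $u$. ∎

## 8 Proofs of the upper bounds in Section 3

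In both proofs, $e_k=H_k-h(\hat S_k)$.

### 8.1 Proof of Theorem 2

**Proposition 8.** *For Algorithm 1,*
$$\sum_{k<k_{\max}}\mathbb E\|e_k\|^2\le\frac2{9v}\sum_{k<k_{\max}}\mathbb E\bar D(\hat S_k,\hat S_{k+1}).$$
*For the variant in Theorem 2(b), the same holds with $2/(9\kappa v)$.*

*Proof.* Let $\delta_{i,j}=\bar s_i(\theta_j)-\bar s_i(\theta_{j-1})$, and let $\beta_{i,j}$ indicate that $i$ is in the batch at iteration $j$. Unrolling each class to its last refresh gives
$$e_k=\frac1n\sum_{i=1}^n\ \sum_{j=k_i\lfloor k/k_i\rfloor+1}^{k}(k_i\beta_{i,j}-1)\,\delta_{i,j}.$$
The vector $\delta_{i,j}$ is determined before the draws of iteration $j$. Given the past, the factors $k_i\beta_{i,j}-1$ are independent over $i$ and centered, with variance $k_i-1$. So the summands are orthogonal in $L^2$.

Each pair $(i,j)$ occurs for at most $k_i-1$ values of $k$. By (3),
$$\sum_{k<k_{\max}}\mathbb E\|e_k\|^2\le\frac1{n^2}\sum_i(k_i-1)^2\,\frac{2L_i}v\sum_{k<k_{\max}}\mathbb ED_i(\hat S_k,\hat S_{k+1}).$$
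Finally, $(k_i-1)^2\le n/(9L_i)$, or $n/(9\kappa L_i)$ for the variant. ∎

Sum Lemma 6(a) over $k$ and take expectations. By Proposition 8, the terms $\bar D$ absorb the error terms, so $\frac v4\sum_k\mathbb E\|h(\hat S_k)\|^2\le\Delta$.

Sample $i$ is refreshed at most $1+k_{\max}/k_i$ times. Its batch evaluations number at most $2k_{\max}/k_i$ in expectation. Since $k_i\ge\max\{1,\frac16\sqrt{n/L_i}\}$, we have $\sum_i1/k_i\le6\mathsf b$. This proves (a).

Part (b) follows in the same way from Lemma 6(b), with $\sum_i1/k_i\le6\sqrt\kappa\,\mathsf b$. ∎

### 8.2 Proof of Theorem 3

*Accuracy.* Let $\delta=\sqrt\epsilon$ and $i\in\mathcal D_\ell$. Apply Lemma 7 with $\Lambda=\ell/v$ and $\sigma=\sigma_\ell$. Interpolation reproduces $P$, and $\sum_j|\mathsf P_j|\le N$ on the unit ball. Since $N\ge2$, the interpolation error for $\nabla A_i$ on the ball of center $c_\ell$ and radius $r_\ell$ is at most
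$$(1+N)\,4\sqrt{\ell/v}\;\sigma_\ell^{m+1}\le\frac{6N\sqrt{\ell/v}}{64N\omega_\ell}=\frac{3\delta}{32}.$$
Thus $\|e_k\|\le\delta/8$. This remains true if each node value $\nabla A_i(c_\ell+r_\ell\xi_j)$ carries an error of norm at most $\delta/(32N)$. In particular, the returned point satisfies $\|h\|\le\delta$.

*Number and length of the steps.* At an iteration that does not stop, $h_k=h(\hat S_k)$ satisfies $\|h_k\|>3\delta/4$, so $\|e_k\|\le\|h_k\|/6$. Lemma 6(a) gives $\|\eta_{k+1}-\eta_k\|\le\frac74v\|h_k\|$ and
$$W(\hat S_k)-W(\hat S_{k+1})\ge\frac{3v}{16}\|h_k\|^2\ge\max\Big\{\frac{v\epsilon}{10},\ \frac\delta{13}\|\eta_{k+1}-\eta_k\|\Big\}.$$
Hence there are at most $10\mathcal K$ updates, and the path $(\eta_k)$ has length at most $13\Delta/\delta$.

*Cost.* Between two builds of $\mathsf I_\ell$, the path travels more than $r_\ell$. So the number of builds is at most
$$1+\frac{13\Delta}{\delta r_\ell}=1+\frac{26\Delta\omega_\ell}{\sigma_\ell}\le1+26\Delta\omega_\ell\big[2+(64N\omega_\ell)^{1/(m+1)}\big].\tag{4}$$
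Each build costs $N$ evaluations per sample of the class. For $i\in\mathcal D_\ell$ we have $\omega_\ell\le\sqrt{2L_i/(v\epsilon)}$, and the resulting bound is concave in $L_i$. Summing over $i$ and applying Jensen's inequality gives the first bound on $K_{\rm CE}$.

The second bound follows from $N\le(m+1)^q$, $N\le(q+1)^m$ and $\omega^{1/(m+1)}\le e$. ∎

**Proof of (R1).** Run the recursion in (2) from $\hat S_k$, with the node as target. After $l$ steps the residual is at most $r_\ell e^{-l/\kappa}$, so $\bar s_i(\mathsf T(s^l))$ is within $(\ell/v)r_\ell e^{-l/\kappa}$ of the node value. This is at most $\delta/(32N)$ once $l\ge\kappa\log(1+8N\omega_\ell)$. The total count follows from (4). ∎

**Proof of (R2).** Take $m=\lceil\log(2+\omega)\rceil$, and build a new interpolant only when $\eta_k$ lies in no stored ball. Since $W$ decreases, all centers lie within $Dv_{\max}$ of $\eta_0$. They are $r_\ell$-separated, so there are at most $(1+2Dv_{\max}/r_\ell)^q$ of them. Finally, $1/r_\ell=\mathcal O(q\sqrt{L/v})$ for this $m$. ∎

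## 9 Proofs of the lower bounds in Section 3

Multiplying $s(y,z)$ by a constant and dividing $\phi$ by the same constant preserves $L_i$, $\kappa$, $\Delta$ and $v\|h\|^2$. We may therefore take $v=1$.

We specify a model by a strongly convex function $G$ and log-Laplace transforms $A_i$. These are realized by taking
$$y_i=i,\qquad \Theta=\mathbb R^q,\qquad \phi(\theta)=\theta,\qquad \psi=\log\sum_ie^{A_i},\qquad \mathsf R=G-\psi .$$
Then $\mathsf T=(\nabla G)^{-1}$ and $h=-\nabla(G-A)\circ\mathsf T$. Every convex quadratic is an admissible $A_i$, since it is the log-Laplace transform of a multiple of a possibly degenerate Gaussian law. We always take $\hat S_0=0$.

### 9.1 A random chain

The scalar chain below is modeled on Carmon et al. [3]. The recursion between information and overlap follows Simchowitz et al. [24], and the direct sum follows Fang et al. [12]. Spreading a weak signal over all summands is the idea of [23]. The construction in [23] relies on exactly flat gates, which analyticity rules out for a log-Laplace transform. We therefore hide the signal in quadratic $A_i$ and put all the nonlinearity in the known function $G$.

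Fix integers $\nu\ge1$ and $J\ge8$, a multiple $p$ of $5$ with $p\ge2^{J+4}$, and $\Gamma=3000$.

*Hidden directions.* Draw independent unit vectors $u_0,\dots,u_J\in\mathbb R^p$ as follows. Independently in each consecutive set of five coordinates, one uniformly chosen entry equals $2/\sqrt p$ and the other four equal $-1/(2\sqrt p)$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^p)^J$, write
$$x_0=2u_0,\qquad t_j=\langle u_j,x_j\rangle,\qquad w_j=(x_{j-1},x_j).$$
Let $Q_j$ be the symmetric $2p\times2p$ matrix of the quadratic form
$$(y',y)\mapsto\Gamma\langle u_j,y\rangle^2-(\langle u_j,y\rangle-\langle u_{j-1},y'\rangle)^2 .$$
Its norm is at most $\Gamma+2$. With independent $2p\times 2p$ matrices $Z_{ij}$ of independent standard Gaussian entries, set
$$M_{ij}=Q_j+\Gamma^{-1}\sqrt{\nu/p}\;Z_{ij},\qquad i\le\nu,\quad j\le J .$$
Let $\Omega$ be the event that all the matrices $Z_{ij}$ and $\nu^{-1/2}\sum_iZ_{ij}$ have norm at most $3\sqrt p$. Each has norm above $2\sqrt{2p}+t$ with probability at most $e^{-t^2/2}$ [8]. Hence $\mathbb P(\Omega)\to1$ as $p\to\infty$.

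*Known nonlinearity.* Let $\gamma(0)=0$ and $\gamma'(t)=3-3\sqrt{1+t^2}$, and put $\chi(y)=p^{-1}\sum_l\gamma(\sqrt p\,y_l)$. Then $\nabla\chi(0)=0$ and $\|\nabla^2\chi\|\le3$. For every possible value $u$ of $u_j$,
$$\langle u,\nabla\chi(tu)\rangle=\tfrac25\{\gamma'(2t)-\gamma'(-t/2)\}=-\beta(t),\qquad \beta(t)=\tfrac65\Big(\sqrt{1+4t^2}-\sqrt{1+t^2/4}\Big).$$
The function $\beta$ is nonnegative, even and increasing in $|t|$, with $\beta(1)>1$.

Let $\varrho$ be a $C^2$ function on $\mathbb R_+$ that vanishes on $[0,3]$, with $0\le\varrho''\le20$ everywhere and $\varrho''=20$ on $[4,\infty)$.

*The chain.* With $\lambda=1/(20\Gamma\sqrt\nu)$, define
$$\mathsf G(x)=\tfrac38\|x\|^2+\lambda\sum_{j=1}^J\Big[\chi(x_j)+\varrho(\|x_j\|)+\tfrac\Gamma2\|x_j\|^2\Big],\qquad \mathsf A_i(x)=\tfrac38\|x\|^2+\frac\lambda2\sum_{j=1}^Jw_j^\top M_{ij}w_j .$$
The function $\mathsf G$ is not random, and $\nabla\mathsf G(0)=0$. Its Hessian differs from $\frac34I$ by at most $\lambda(\Gamma+23)$. On $\Omega$, that of $\mathsf A_i$ differs from $\frac34I$ by at most $2\lambda(\Gamma+3)\sqrt\nu$. Both Hessians therefore lie between $\frac12I$ and $I$.

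We have $\mathsf G-\nu^{-1}\sum_i\mathsf A_i=\lambda\mathsf f$, where
$$\mathsf f(x)=\sum_{j=1}^J\Big[\chi(x_j)+\varrho(\|x_j\|)+\tfrac\Gamma2\|x_j-t_ju_j\|^2+\tfrac12(t_j-t_{j-1})^2-\tfrac12w_j^\top E_jw_j\Big].$$
Here $E_j=\nu^{-1}\sum_iM_{ij}-Q_j$, and $\|E_j\|\le10^{-3}$ on $\Omega$.

**Lemma 9.** *On $\Omega$, $\mathsf f(0)-\inf\mathsf f\le44J$. Moreover, $\|\nabla\mathsf f(x)\|\le1/40$ implies $\langle u_J,x_J\rangle^2\ge\frac12\|x_J\|^2>0$.*

*Proof.* We have $\mathsf f(0)\le3$. Since $\chi(y)\ge-\frac32\|y\|^2$,
$$\mathsf f(x)\ge-1+\sum_j\big[10(\|x_j\|-4)_+^2-2\|x_j\|^2\big]\ge-1-40J .$$
This proves the first claim.

Now suppose $\|\nabla\mathsf f(x)\|\le1/40$. Let $X=\max_{0\le j\le J}\|x_j\|$, $d_j=t_j-t_{j-1}$ for $j\le J$, and $d_{J+1}=0$. The $j$-th block of the gradient is
$$\nabla\chi(x_j)+\varrho'(\|x_j\|)\frac{x_j}{\|x_j\|}+\Gamma(x_j-t_ju_j)+(d_j-d_{j+1})u_j+\varepsilon_j,\qquad\|\varepsilon_j\|\le0.003X.\tag{5}$$

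If $X>2$, take the scalar product of (5) with $x_j/\|x_j\|$ at an index attaining $X$. This gives $1/40\ge20(X-4)-7.003X$. Hence $X\le7$ in all cases.

Projecting (5) on $u_j^\perp$ then gives
$$\|x_j-t_ju_j\|\le22/\Gamma.\tag{6}$$

Consider an index with $t_j<2$. Either $t_j<0$, or $\|x_j\|<3$ by (6). In both cases the second term of (5) has a nonpositive product with $u_j$. Also $\langle u_j,\nabla\chi(x_j)\rangle\le-\beta(t_j)+66/\Gamma$. Taking the product of (5) with $u_j$ therefore yields
$$d_{j+1}\le d_j-\beta(t_j)+\tfrac1{10}\qquad\text{whenever }t_j<2.\tag{7}$$

Suppose $t_J<2$. Since $t_0=2$, there is $j\ge1$ with $t_{j-1}\ge2$ and $t_l<2$ for all $l\ge j$. Either $t_j\ge1$ and $d_j<0$, or $t_j<1$ and $d_j<-1$. In both cases (7) gives $d_{j+1}\le-9/10$.

We claim that $d_l\le-1/2$ for $j+1\le l\le J+1$. Assume this up to some $l\le J$. Then $t_{j+1},\dots,t_l$ decrease by at least $1/2$ per step, so at most four of them lie in $(-1,1)$. By (7), $d$ can increase only at those indices, and by at most $1/10$ each time. Thus $d_{l+1}\le-9/10+4/10$, which proves the claim.

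The claim contradicts $d_{J+1}=0$. So $t_J\ge2$, and (6) concludes the proof. ∎

**Lemma 10.** *There is a universal $c_1>0$ such that the following holds. If a randomized procedure makes at most $c_1\nu J$ queries $(i,x)\mapsto\nabla\mathsf A_i(x)$ and outputs $Y$ with $\|Y\|\le1$, then $\mathbb P(\langle u_J,Y\rangle^2\ge\frac12)\le\frac18$.*

*Proof.* We give the procedure more information. It receives $u_0$ at the start, and each query returns $M_{ij}w_j$ and $M_{ij}^\top w_j$ for all $j$. Let $\mathcal T_k$ consist of the random seed, $u_0$ and the first $k$ answers. For $1\le j\le J$, define the conditional mutual information
$$I_j(k)=I\big(u_j;\mathcal T_k\mid(u_l)_{l\ne j}\big),\qquad\text{and let}\quad a_j(k)=16\,(I_j(k)+1)/p .$$
Set $a_0=1$ and $a_{J+1}=0$.

*Information bounds overlap.* Fix $y$ with $\|y\|\le1$. Then $\sqrt p\,\langle u_j,y\rangle$ is a sum of independent centered terms, one for each set $S$ of five coordinates, with range at most $4\|y_S\|$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $4$, so $\mathbb E\exp(p\langle u_j,y\rangle^2/16)\le\sqrt2$.

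Since the $u_l$ are independent, $I(u_j;\mathcal T_k)\le I_j(k)$. The Donsker–Varadhan inequality now gives
$$\mathbb E\langle u_j,Y\rangle^2\le a_j(k)\quad\text{for every $\mathcal T_k$-measurable $Y$ with }\|Y\|\le1.\tag{8}$$
This also holds trivially for $j=0$.

*Overlap bounds new information.* Suppose query $k+1$ goes to sample $i$, and fix $j$. Let $V$ be the span of the vectors submitted earlier to $M_{ij}$. Let $w=(w',w'')$ be the new vector, orthonormalized against $V$, or zero if it lies in $V$. It is $\mathcal T_k$-measurable. Let $P$ and $P'$ be the orthogonal projectors on $V^\perp$ and $(V+\mathbb Rw)^\perp$.

The earlier answers from $M_{ij}$ amount to $M_{ij}-PM_{ij}P$. The new answer adds exactly $\Pi_jM_{ij}$, where
$$\Pi_jM=PMP-P'MP'=PMww^\top+ww^\top MP'.$$
For the Frobenius product, $\Pi_j$ is an orthogonal projection on a subspace that is chosen from the past and is orthogonal to everything observed before. By induction on $k$, given $\mathcal T_k$ and all the $u_l$, the unobserved components of the $Z_{ij}$ remain independent standard Gaussians. So the new observation is conditionally Gaussian, with mean $(\Pi_jQ_j)_j$ and variance $\nu/(\Gamma^2p)$ in each observed coordinate. Moreover,
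$$\|\Pi_jQ_j\|_F^2\le2\|Q_jw\|^2\le2(\Gamma+2)^2\big(\langle u_{j-1},w'\rangle^2+\langle u_j,w''\rangle^2\big).$$

Only $Q_j$ and $Q_{j+1}$ depend on $u_j$. Hence $I_j(k+1)-I_j(k)$ is at most the expected Kullback–Leibler divergence from this Gaussian law to the one in which these two means are zero. Let $C=\Gamma^2(\Gamma+2)^2$. By (8),
$$a_j(k+1)\le a_j(k)+\frac{16C}\nu\big(a_{j-1}(k)+2a_j(k)+a_{j+1}(k)\big).$$

Since $a_j(0)\le2^{-j}$, induction gives $a_j(k)\le2^{-j}(1+72C/\nu)^k$. Take $c_1=\log2/(144C)$. For $k\le c_1\nu J$, we get $a_J(k)\le2^{-J/2}\le1/16$. Conclude with (8) and Markov's inequality. ∎

### 9.2 Proof of Theorem 4

Let $K_\star$ be the worst-case expected number of queries. Recall that $v=1$, so $\mathcal K=\Delta/\epsilon$.

*Step 1: $K_\star\ge n/16$.* Take $q=1$ and $G(\eta)=\eta^2/2$. Draw a uniform index $I$ and a uniform sign $\varsigma$. Set $A_I(\eta)=2\varsigma n\sqrt\epsilon\,\eta$ and $A_i=0$ for $i\ne I$. Then $h(s)=2\varsigma\sqrt\epsilon-s$, and the initial gap is $2\epsilon\le\Delta$.

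Suppose $K_\star\le n/16$. The algorithm makes more than $n/4$ queries with probability at most $1/4$. It finds $I$ within $n/4$ queries with probability at most $1/4$. So with probability at least $1/2$ it stops without querying $I$. Neither this event nor the output on it depends on $\varsigma$. Thus $\mathbb E|h(\hat S)|^2\ge2\epsilon$, a contradiction.

*Step 2: grouping the samples.* Call a set $g$ of $\nu_g$ samples *admissible* if $\nu_g\ge2n/L_i$ for all $i\in g$.

Let $\nu(i)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $2n/L_i$. Then $\nu(i)<2n$ and $\min\{1,\sqrt{L_i/n}\}\le2/\sqrt{\nu(i)}$. For each value $\nu$, cut $\{i:\nu(i)=\nu\}$ into groups of size $\nu$, leaving fewer than $\nu$ samples over. These groups are admissible, and
$$\mathsf b\le2\sum_g\sqrt{\nu_g}+2\sum_{l\ge0:\,2^l<2n}2^{l/2}\le2\sum_g\sqrt{\nu_g}+10\sqrt n .$$
The single group $\{1,\dots,n\}$ is also admissible, because $L_i\ge2$. So one of these two families satisfies $\sum_g\sqrt{\nu_g}\ge\mathsf b/12$.

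For that family, set $c_2=(44\cdot6400\cdot20\Gamma)^{-1}$ and $J_g=\lfloor c_2\mathcal K/\sqrt{\nu_g}\rfloor$. Discard the groups with $J_g<8$; each of them has $\sqrt{\nu_g}\,\mathcal K\le8\nu_g/c_2$. For the remaining groups, $\Sigma=\sum_g\sqrt{\nu_g}$ satisfies
$$\Sigma\,\mathcal K\ge\mathsf b\mathcal K/12-8n/c_2.\tag{9}$$
If no group remains, (9) and Step 1 prove the theorem.

*Step 3: the model.* Build an independent chain with parameters $(\nu_g,J_g)$ for each remaining group, on its own block of coordinates $\eta_g$. Let $\pi_g=\sqrt{\nu_g}/\Sigma$ and $\alpha_g=80\sqrt{\pi_g\epsilon}/\lambda_g$. Define
$$G(\eta)=\sum_g\alpha_g^2\,\mathsf G_g(\eta_g/\alpha_g),\qquad A_i(\eta)=\frac n{\nu_g}\alpha_g^2\,\mathsf A_i(\eta_g/\alpha_g)\quad(i\in g),$$
and $A_i=0$ for the other samples. Choose $p$ so large that $\Omega_0=\bigcap_g\Omega_g$ has probability at least $7/8$.

On $\Omega_0$, the spectrum of $B$ lies in $[1,2]$, and $\bar s_i\circ\mathsf T$ is Lipschitz with constant $2n/\nu_g\le L_i$. By Lemma 9, the initial gap is at most $\sum_g44J_g\lambda_g\alpha_g^2\le\Delta$. So the model belongs to the class. With $\eta=\mathsf T(\hat S)$,
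$$\|h(\hat S)\|^2=6400\,\epsilon\sum_g\pi_g\|\nabla\mathsf f_g(\eta_g/\alpha_g)\|^2.\tag{10}$$

*Step 4: counting queries.* Say that $g$ is *solved* if $\|\nabla\mathsf f_g(\eta_g/\alpha_g)\|\le1/40$. By (10) and $\epsilon$-stationarity,
$$\sum_g\pi_g\,\mathbb P(\Omega_0,\ g\text{ not solved})\le1/4 .$$

Let $K_g$ be the number of queries to group $g$, and let $k_g=c_1\nu_gJ_g$. Apply Lemma 10 to chain $g$, treating the other chains as part of the seed. Take $Y$ to be the normalized last block of $\eta_g$ if the algorithm stops with $K_g\le k_g$ and that block is nonzero, and $Y=0$ otherwise. Together with Lemma 9, this gives
$$\mathbb P(\Omega_0,\ g\text{ solved},\ K_g\le k_g)\le1/8 .$$

Hence $\sum_g\pi_g\mathbb P(\Omega_0,K_g>k_g)\ge\frac78-\frac14-\frac18=\frac12$. Since $k_g\ge\frac12c_1c_2\pi_g\Sigma\mathcal K$,
$$K_\star\ge\sum_gk_g\,\mathbb P(\Omega_0,K_g>k_g)\ge\tfrac14c_1c_2\,\Sigma\,\mathcal K .$$
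Combining this with (9) and Step 1 proves the theorem. ∎

### 9.3 Proof of Theorem 5

The first step of the next proof is a known inequality for exponential sums (see [11] and its references). We include its short proof.

**Lemma 11.** *Let $\mathcal Z\subset\mathbb R$ be nonempty with at most $m$ points, and let $0<a\le1/(16\pi m)$. There is a real function $g$ such that:*

- *$|g|,|g'|,|g''|\le\frac14$ on $\mathbb R$;*
- *$g'=a(1+g)$ on $\mathcal Z$;*
- *$\eta^2/2+\log(1+g(\eta))$ is a log-Laplace transform.*

*Proof.* Let $V$ be the complex span of the functions $t\mapsto e^{\mathrm izt}$, $z\in\mathcal Z$. For an orthonormal basis $(f_l)$ of $V$ in $L^2[0,1]$, some $t_0\in[0,1]$ satisfies $\sum_l|f_l(t_0)|^2\le m$. So $|f(t_0)|^2\le m\int_0^1|f|^2$ for all $f\in V$. Since $V$ is translation invariant, $|f(0)|^2\le m\int_{-1}^1|f|^2$.

By the Riesz theorem, there is $k\in L^2[-1,1]$ with $\|k\|_2^2\le m$ and $\int_{-1}^1k(t)e^{\mathrm izt}\mathrm dt=1$ for all $z\in\mathcal Z$. Define
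$$\hat g(t)=\frac{a\,k(t)}{\mathrm it-a},\qquad g(\eta)=\operatorname{Re}\int_{-1}^1\hat g(t)e^{\mathrm i\eta t}\,\mathrm dt .$$
Then $g'-ag=a$ on $\mathcal Z$. By Cauchy–Schwarz, $\|\hat g\|_1\le\sqrt{\pi ma}\le1/4$, which gives the three uniform bounds.

Finally, the function $w(z)=1+\operatorname{Re}\int_{-1}^1\hat g(t)e^{t^2/2+\mathrm izt}\mathrm dt$ is at least $1-\sqrt e/4>0$. For a standard Gaussian $Z$, we have $\mathbb E[w(Z)e^{\eta Z}]=e^{\eta^2/2}(1+g(\eta))$. ∎

Take $G(\eta)=\eta^2/2$, so that $\mathsf T(s)=s$, and let $\delta=2\sqrt\epsilon$. Suppose the algorithm has worst-case cost $K$, where $m=2K/n+1$ is at most $1/(202\sqrt\epsilon)$.

Answer every query $(i,\eta)$ with $\eta+\delta$, until the algorithm stops or asks for a $(K+1)$-th answer. Let $\mathcal I$ be the $\lceil n/2\rceil$ least queried samples. For $i\in\mathcal I$, let $\mathcal Z_i$ consist of the points queried for $i$, together with the output (or $0$ if there is none). Then $|\mathcal Z_i|\le m$.

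Set $a=\delta n/|\mathcal I|\le4\sqrt\epsilon$, so that $a\le1/(16\pi m)$. With $g_i$ given by Lemma 11, define
$$A_i(\eta)=\begin{cases}\eta^2/2+(\delta-a)\eta+\log(1+g_i(\eta)),&i\in\mathcal I,\\ \eta^2/2+\delta\eta,&i\notin\mathcal I.\end{cases}$$
A linear term only shifts the statistic, so these are log-Laplace transforms. They satisfy $0\le A_i''\le2$.

The linear terms cancel in the average, so $W=-n^{-1}\sum_{i\in\mathcal I}\log(1+g_i)$. Its oscillation is at most $\log(5/3)<1$, and the model belongs to the class.

This model agrees with every answer given. On it, the algorithm either exceeds its budget or outputs a point where $|h|^2=\delta^2=4\epsilon$. Both cases are contradictions. ∎
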